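# Double Pooling Assays: When Message Passing Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decoding of noisy group tests in which every sample enters at most two pools, as in a two-row Bloom assay. How much is lost by running belief propagation instead of computing the exact posterior? We prove that asymptotically nothing is lost on designs without short cycles, whatever the prevalence, the pool sizes and the noise level. The expected error after $R$ rounds is at most $Cp_i\alpha^R$, where $p_i$ is the patient's prior and the constants $C$ and $\alpha<1$ depend only on the test kit. It matters that the results are drawn from the model. For arbitrary results on arbitrary double pooling designs, we find a sharp threshold: posterior sampling takes polynomial time if specificity divided by false negative rate is below $1+e^2$, and is #BIS-hard if it is above. Finally, we show that the guarantee for belief propagation fails with three pools per sample.

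## 1 Introduction

Pooling saves test kits, but it leaves the laboratory with an inference problem. When tests make mistakes, no result clears or convicts a patient, and one would like to report each patient's posterior probability of infection.

**Bloom assays**, proposed by Abraham et al. [1], shuffle the $n$ patients $g$ times and cut each shuffle into a row of equal pools. The case $g=2$ is the **double pooling** of Broder and Kumar [4]. Two decoders are offered in [1]. Meet-in-the-middle enumeration comes with error bounds, but its cost is exponential in the number of infections. Loopy belief propagation (BP) is fast, but comes with no guarantee. We ask: *for which numbers of rows is the fast decoder always as good as the exact one?*

**Existing Guarantees.** BP has long been used for group testing [15, 17], largely on empirical grounds. In [8], agreement between two initializations serves as a heuristic check of its correctness, while [9] reports that it can oscillate under noise. The provably optimal decoders of [7] concern vanishing prevalence and spatially coupled designs, in which each sample enters a growing number of pools.

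Two special cases of double pooling are covered by work on approximate counting. With perfect tests the posterior is a random edge cover, for which correlations decay [11]. When every result is negative, it reduces to a ferromagnetic two-spin system. That system has a phase transition [10, 12], and accurate kits lie on the hard side of it.

**Typical Results.** We show that this phase transition does not affect results drawn from the model (Theorem 1). Consequently, BP is asymptotically Bayes-optimal on two-row Bloom arrays (Theorem 2). To our knowledge, this is the first proof of its optimality for a family of overlapping pooling designs at every prevalence and noise level.

Reducing such a statement to the irrelevance of a distant boundary is standard [16]. The closest result we know is that of Yu and Polyanskiy [18], who prove boundary irrelevance for the Ising model by comparing symmetric channels. Pooled tests lack that symmetry. Our argument instead passes concave weights down the tree, and it gives an explicit exponential rate.

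**Limits of the Guarantee.** We then locate the computational threshold for arbitrary results (Theorem 3), and show that Theorem 1 has no analogue for three pools per sample (Theorem 4).

## 2 Preliminaries

Appendix A lists the notation and Appendix B contains the proofs.

**Notations and Reminders.** The statuses $S_i\in\{0,1\}$ of the $n$ patients are independent, with $\Pr[S_i=1]=p_i\in(0,1)$. A *design* is a family of $m$ pools. It is a *double pooling design* if each patient lies in at most two pools. A pool is *clean* if none of its members is infected.

Given $S$, the results $T_a\in\{0,1\}$ are independent. They have law $W_0$ for clean pools and $W_1$ otherwise, where
$$W_1(1)=\mathrm{tpr},\qquad W_1(0)=\mathrm{fnr},\qquad W_0(1)=\mathrm{fpr},\qquad W_0(0)=\mathrm{tnr}.$$
We assume $0<\mathrm{fpr}<\mathrm{tpr}<1$ and put $\delta:=\mathrm{tpr}-\mathrm{fpr}$. A pool that is clean with probability $u$ returns $t$ with probability $\pi_t(u)$, where
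$$\pi_1(u)=\mathrm{tpr}-\delta u,\qquad \pi_0(u)=\mathrm{fnr}+\delta u .$$

**Neighborhoods.** Fix a patient $i$ and consider the patient–pool incidence graph. Pools at distance $2r-1$ from $i$, and patients at distance $2r$, have *level* $r$. The design is *$R$-tree-like at $i$* if the pools of level at most $R+1$, together with their members, form a tree.

A double pooling design can also be drawn as a graph whose vertices are pools and whose edges are patients. If this graph has girth above $2R+2$, the design is $R$-tree-like at every patient.

**Message Passing.** BP starts from $h_{i\to a}=p_i$. One round computes
$$r_{a\to i}=\frac{W_1(T_a)}{\pi_{T_a}\big(\prod_{j\in a\setminus i}(1-h_{j\to a})\big)},\qquad\text{then}\qquad \frac{h_{i\to a}}{1-h_{i\to a}}=\frac{p_i}{1-p_i}\prod_{a'\ni i,\ a'\ne a}r_{a'\to i}.$$
After $R$ rounds, it reports the probability $\mathrm{BP}_R(i)$ whose odds are $\frac{p_i}{1-p_i}\prod_{a\ni i}r_{a\to i}$. For double pooling this takes $O(nR)$ operations. If the design is $R$-tree-like at $i$, then $\mathrm{BP}_R(i)$ is the exact posterior given the pools of level at most $R$.

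## 3 Decoding Typical Results via Message Passing

Let $\kappa\in(0,1)$ solve $\kappa e^{1-\kappa}=1-\mathrm{fpr}/\mathrm{tpr}$, and set
$$\alpha:=\max\{\kappa,\ 2\delta/e\}<1,\qquad C:=4\ln\frac1{1-\delta}.$$

**Theorem 1.** *Let $R\ge1$, and consider any double pooling design that is $R$-tree-like at $i$, with any priors. Then*
$$\mathbb E\,\big|\Pr[S_i=1\mid T]-\mathrm{BP}_R(i)\big|\ \le\ C\,p_i\,\alpha^R .$$

**Remarks.** The bound does not depend on the pool sizes, on the other patients' priors, or on the design outside the neighborhood. It is proportional to $p_i$, so it remains meaningful at low prevalence. For the default kit of [1], with $\mathrm{tpr}=0.99$ and $\mathrm{tnr}=0.9$, it is at most $8.9\,p_i\cdot0.655^R$.

**Intuition.** Suppose the other members of a pool are all healthy with probability $u$. The pool multiplies small log-odds errors by at most $\delta u\ln(1/u)/\pi_t(u)$. For a positive result this factor is at most $\kappa$. For a negative result it can be of order $\ln(1/\mathrm{fnr})$. However, the factor is large only when the result is surprising, and its mean is $2\delta u\ln(1/u)\le2\delta/e$.

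We cannot simply multiply these means along a path, because a result also changes how much its pool matters to patient $i$. The main step is to bound this importance by a concave nondecreasing function of the pool's outgoing message. Such functions never favor the negative result, and their form survives the recursion.

**Theorem 2.** *Fix the kit. The implied constants below depend on nothing else.*

*(i) Consider a two-row Bloom array built from independent uniform permutations, with any priors and with pools of size $\ell$, where $2\le\ell\le n^{1/6}$. Let $R=\lfloor\ln n/(3\ln\ell)\rfloor-1$. Then for every $i$, averaging also over the array,*
$$\mathbb E\,\big|\Pr[S_i=1\mid T]-\mathrm{BP}_R(i)\big|\le p_i\big(C\alpha^R+O(n^{-1/3})\big).$$

*(ii) Consider two designs of girth above $2R+2$, with $R\ge1$, in which every pool has $\ell$ members and every patient has prior $p$ and lies in exactly two pools. Their information gains per test, $I(S,T)/m$, differ by $O(\alpha^R)$.*

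**Consequences for Design.** The error in (i) is $o(p_i)$ whenever $\ell=n^{o(1)}$. Part (ii) shows that once short cycles are removed, further optimization of the permutations gains asymptotically no information.

Theorem 1 also bears on the uneven performance across patients observed in [1]. In the designs of (ii), the pair $(S_i,\mathrm{BP}_R(i))$ has the same law for all $i$. Exact decoding therefore treats all patients alike, up to the error in Theorem 1.

## 4 Decoding Arbitrary Results

We now allow short cycles and require a guarantee for every vector of results. A *posterior sampler* receives a double pooling design, rational priors, results $t$ and a tolerance $\varepsilon$. It outputs a secret whose law is within total variation distance $\varepsilon$ of $\Pr[S=\cdot\mid T=t]$.

**Theorem 3.** *Fix a kit with rational error rates.*

*(i) If $\mathrm{tnr}/\mathrm{fnr}<1+e^2$, then Gibbs sampling is a posterior sampler running in time polynomial in the input size and $\ln(1/\varepsilon)$.*

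*(ii) If $\mathrm{tnr}/\mathrm{fnr}>1+e^2$, then a polynomial-time posterior sampler would give a fully polynomial randomized approximation scheme for #BIS, the problem of counting independent sets in bipartite graphs. This holds even if the sampler only handles all-negative results.*

**Remarks.** Part (ii) is a short reduction from a theorem of Liu, Lu and Zhang [12]. For all-negative results, the constant $e^2$ is implicit in [10] and in work on the bipartite hard-core model [6]. Part (i) shows that mixing in positive results does not lower the threshold. Its proof is a recursion on influences, in the spirit of [5].

The default kit has $\mathrm{tnr}/\mathrm{fnr}=90$, whereas $1+e^2\approx8.39$. For this kit and small priors, the spin system given by all-negative results has several Gibbs measures on suitable regular trees [10, Proposition 2.4]. Thus Theorem 1 holds well beyond the range of worst-case correlation decay.

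## 5 Adding a Third Pool

With three pools per sample, distant results can decide a diagnosis.

**Theorem 4.** *For every $\varepsilon>0$ there are a kit, a prevalence $p$ and a bound on the pool size with the following property. For every $R\ge1$, some design whose incidence graph is a tree, with at most three pools per patient, has a patient $i$ such that*
$$\mathbb E\big[\mathrm{BP}_R(i)\mid S_i=1\big]\le\varepsilon,\qquad \mathbb E\big[\Pr[S_i=1\mid T]\mid S_i=1\big]\ge1-\varepsilon .$$

The error in Theorem 1 is then at least $(1-2\varepsilon)p$, however large $R$ is. A similar change between graphs and hypergraphs was predicted for planted matchings by the cavity method [2].

## 6 Conclusion & Future Work

Two is the largest number of pools per sample for which local message passing recovers the posterior on all tree-like designs, for all priors and kits.

Two questions remain open. First, we do not know whether typical results can be decoded in polynomial time on every double pooling design when $\mathrm{tnr}/\mathrm{fnr}>1+e^2$. Second, Theorem 4 uses a purpose-built design, and it does not identify the parameters at which BP is suboptimal on random three-row arrays.

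## 7 Broader Impact

Our guarantees assume independent infections and correctly specified priors and error rates. Small laboratory arrays contain short cycles, so Theorem 1 does not justify replacing exact decoding there.

## A List of Notations

- $S_i,\ p_i$: status and prior of patient $i$.
- $T_a$: result of pool $a$.
- $W_0,\ W_1$: laws of the result of a clean and of an infected pool.
- $\delta=\mathrm{tpr}-\mathrm{fpr}=1-\mathrm{fpr}-\mathrm{fnr}$.
- $\pi_t(u)=uW_0(t)+(1-u)W_1(t)$.
- $c_t(u):=\delta u\ln(1/u)/\pi_t(u)$: the amplification factor of a pool.
- A *weight* is a continuous, nonnegative, nondecreasing, concave function on $[0,1]$.

## B Proofs

### B.1 Theorem 1

We first record that, for $u\in(0,1]$,
$$c_1(u)\le\kappa,\qquad \pi_0(u)c_0(u)+\pi_1(u)c_1(u)=2\delta u\ln(1/u)\le2\delta/e. \tag{1}$$
For the first inequality, put $\nu=\ln(1/u)$ and $\theta=\delta/\mathrm{tpr}=\kappa e^{1-\kappa}$. Then $c_1=\theta\nu/(e^\nu-\theta)$, and $c_1\le\kappa$ rearranges to $\nu+\kappa\le e^{\nu+\kappa-1}$, which always holds.

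**One Pool.** Consider a patient with prior $p$ in a pool whose other members are, independently of that patient, all healthy with probability $u$. The probability of result $t$ and the patient's resulting posterior are
$$P_t(u):=pW_1(t)+(1-p)\pi_t(u),\qquad \eta_t(u):=pW_1(t)/P_t(u).$$

**Lemma 1.** *Let $\varphi$ be a weight and put $G(u):=\sum_tP_t(u)\varphi(\eta_t(u))$.*

*(a) For all $u\in(0,1]$, we have $\sum_tP_t(u)\,\varphi(\eta_t(u))\,c_t(u)\le\alpha\,G(u)$.*

*(b) Fix $h_2,\dots,h_d\in(0,1)$. Then*
$$h_1\ \longmapsto\ G\Big(\prod_{k=1}^d(1-h_k)\Big)\,\frac{h_1}{h_1+\dots+h_d}$$
*is a weight. When $d=1$, the fraction is read as $1$.*

*Proof.* (a) We may assume $G(u)>0$. The left side divided by $G(u)$ equals $\sigma c_0+(1-\sigma)c_1$, where $\sigma=P_0\varphi(\eta_0)/G$.

Since $\eta_0\le p\le\eta_1$ and $\varphi$ is nondecreasing, we have $\varphi(\eta_0)\le G$. Hence $0\le\sigma\le P_0\le\pi_0$. The expression is affine in $\sigma$, so it is at most the larger of its values at $\sigma=0$ and $\sigma=\pi_0$. Both are at most $\alpha$ by (1).

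(b) View $G$ as a function of $y=1-u$. Each $P_t$ is affine in $y$, and $P\mapsto P\varphi(\text{const}/P)$ is concave, being a perspective of $\varphi$. So $G$ is concave. Jensen's inequality gives $G\le\varphi(p)$, with equality at $y=1$. Thus $G$ is a weight in $y$, which settles the case $d=1$. It also follows that $G$ is an infimum of functions $A+By$ with $A,B\ge0$.

For $d\ge2$, put $u'=\prod_{k\ge2}(1-h_k)$ and $z=\sum_{k\ge2}h_k$, so that $y=1-u'+u'h_1$. Then
$$(A+By)\frac{h_1}{h_1+z}=Bu'h_1+\big[A+B\big(1-u'(1+z)\big)\big]\frac{h_1}{h_1+z}.$$
The square bracket is nonnegative, because $u'(1+z)\le\prod_{k\ge2}(1-h_k)(1+h_k)\le1$. Each of these functions of $h_1$ is therefore nonnegative, nondecreasing and concave, and so is their infimum. Continuity is clear from the formula. ∎

**One Branch.** Consider a double pooling design that is a tree, rooted at a patient $o$ who lies in a single pool, with no patient or pool of level above $R$. Each patient $v$ of level $R$ carries a side observation $Y_v$. It is generated from $S_v$ with independent noise, and we assume $h_v:=\Pr[S_v=1\mid Y_v]\in(0,1)$. Let $D$ consist of all results and side observations.

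**Lemma 2.** *There are weights $\varphi_v$, one for each patient of level $R$, such that*
$$\sum_v\mathbb E\,\varphi_v(h_v)\le p_o,\qquad \mathbb E\big[\,|\mathrm{Cov}(S_o,S_v\mid D)|\ \big|\ Y_v\big]\le\alpha^R\varphi_v(h_v).$$

*Proof.* For a patient $j$, let $D_j$ be the observations below $j$, so that $D_o=D$ and $D_v=Y_v$. Let $h_j=\Pr[S_j=1\mid D_j]$, and let $x_j$ be its log-odds.

Since the design is a double pooling design, at most one pool $a$ lies directly below $j$. We call its other members the *children* of $j$. With $u=\prod_k(1-h_k)$, the product being over the children,
$$x_j=\ln\frac{p_j}{1-p_j}+\ln\frac{W_1(T_a)}{\pi_{T_a}(u)},\qquad \Big|\frac{\partial x_j}{\partial x_k}\Big|=\frac{\delta u\,h_k}{\pi_{T_a}(u)}\le c_{T_a}(u)\,\frac{h_k}{\sum_l h_l}. \tag{2}$$
The inequality uses $\sum_lh_l\le\ln(1/u)$.

Let $J_j=|\partial x_o/\partial x_j|$. It is the product of the derivatives (2) along the path from $o$ to $j$. Increasing $x_v$ by $s$ tilts the posterior by $e^{sS_v}$, so
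$$|\mathrm{Cov}(S_o,S_v\mid D)|=|\partial h_o/\partial x_v|=h_o(1-h_o)J_v\le h_oJ_v .$$
It therefore suffices to construct, for each level $r\le R$, weights satisfying
$$\mathbb E[h_oJ_j\mid D_j]\le\alpha^r\varphi_j(h_j)\ \text{ for all $j$ of level $r$},\qquad \sum_{j\text{ of level }r}\mathbb E\,\varphi_j(h_j)\le p_o. \tag{3}$$

For $r=0$, take $\varphi_o(h)=h$. Now suppose that (3) holds at level $r$, and let $j$ be a patient of that level who has children. Define $G$ from $\varphi_j$ and $p_j$ as in Lemma 1. For each child $k$, put
$$\varphi_k(h):=\mathbb E\Big[G\Big((1-h)\prod_{l\ne k}(1-h_l)\Big)\frac{h}{h+\sum_{l\ne k}h_l}\Big].$$
By Lemma 1(b), this is an average of weights, hence a weight.

The children's observations $D_l$ are independent of each other and of $S_j$. Given all of them, $T_a$ has law $P_t(u)$ and $h_j=\eta_{T_a}(u)$. Moreover, $D_j$ determines both $D_k$ and the derivative in (2). Conditioning first on $D_j$, and then on all the $D_l$, we obtain
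$$\begin{aligned}
\mathbb E[h_oJ_k\mid D_k]&\le\alpha^r\,\mathbb E\Big[\varphi_j(h_j)\,c_{T_a}(u)\frac{h_k}{\sum_lh_l}\ \Big|\ D_k\Big]\\
&\le\alpha^{r+1}\,\mathbb E\Big[G(u)\frac{h_k}{\sum_lh_l}\ \Big|\ D_k\Big]=\alpha^{r+1}\varphi_k(h_k),
\end{aligned}$$
where the second inequality is Lemma 1(a). Finally, summing over the children of $j$ gives
$$\sum_k\mathbb E\,\varphi_k(h_k)=\mathbb E\,G(u)=\mathbb E\,\varphi_j(h_j).$$
This proves (3) at level $r+1$. ∎

**Replacing the Distant Results.** We now prove the theorem. Let $T_{\rm in}$ be the results of level at most $R$. For each patient $v$ of level $R$, introduce an individual noisy test $Z_v$ with law $W_{S_v}$.

If $v$ lies in a pool $a$ of level $R+1$, then all other members of $a$ have level $R+1$. Generate $T_a$ by copying $Z_v$ when those members are all healthy, and by a fresh draw from $W_1$ otherwise. This preserves the law of $(S,T)$.

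The results outside $T_{\rm in}$ are now functions of $Z$, of the statuses of patients beyond level $R$, and of fresh noise. The last two are independent of $(S_i,T_{\rm in},Z)$. Hence $Q:=\Pr[S_i=1\mid T_{\rm in},Z]$ satisfies $\mathbb E[Q\mid T]=\Pr[S_i=1\mid T]$. By Jensen's inequality,
$$\mathbb E\big|\Pr[S_i=1\mid T]-\mathrm{BP}_R(i)\big|\le\mathbb E\big|Q-\mathrm{BP}_R(i)\big|. \tag{4}$$

**Revealing the Boundary.** We use the erasure interpolation familiar from coding theory [14]. Starting from $T_{\rm in}$, reveal each $Z_v$ at an independent uniform time in $[0,1]$. At time $s$, the side observation $Y_v$ equals $Z_v$ with probability $s$ and is blank otherwise. Write $D^s$ for all observations at that time.

The posterior of $S_i$ moves from $\mathrm{BP}_R(i)$ to $Q$, with one jump for each $v$. Given the observations $D$ just before $Z_v$ is revealed, the expected absolute jump is
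$$2|\mathrm{Cov}(S_i,Z_v\mid D)|=2\delta\,|\mathrm{Cov}(S_i,S_v\mid D)|.$$
Therefore
$$\mathbb E\big|Q-\mathrm{BP}_R(i)\big|\le2\delta\int_0^1\sum_v\mathbb E\big[\,|\mathrm{Cov}(S_i,S_v\mid D^s)|\ \big|\ Y_v\text{ blank}\big]\,ds. \tag{5}$$

Fix $s<1$ and one of the at most two branches at $i$. Condition on the observations in the other branch. This only replaces $p_i$ by a posterior $p'$, whose mean is $p_i$. By Lemma 2, the chosen branch contributes at most $\alpha^R\sum_v\varphi_v(p_v)$ to the sum in (5), where $\sum_v\mathbb E\,\varphi_v(h_v)\le p'$.

Every weight satisfies $\varphi(h)\ge\varphi(p_v)\min(1,h/p_v)$. When $Z_v$ is revealed, the mean of this minimum is
$$\sum_t\min\big(\Pr[Z_v=t],W_1(t)\big)\ge\mathrm{fpr}+\mathrm{fnr}=1-\delta .$$
When $Y_v$ is blank, the minimum is $1$. Thus $\mathbb E\,\varphi_v(h_v)\ge(1-s\delta)\varphi_v(p_v)$, and the branch contributes at most $\alpha^Rp'/(1-s\delta)$.

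Averaging over $p'$ and adding the branches, we bound (5), and hence (4), by
$$4\delta\,p_i\,\alpha^R\int_0^1\frac{ds}{1-s\delta}=C\,p_i\,\alpha^R.\qquad∎$$

### B.2 Theorem 2

(i) The array is a uniform matching between the $n$ slots of the first row and the $n$ slots of the second. Explore it breadth-first from $i$. There are at most $N=2\ell^{R+1}\le2n^{1/3}$ patients of level at most $R+1$. Each explored patient leads to an already discovered pool with probability at most $N/(n-N)$. So the array fails to be $R$-tree-like at $i$ with probability $O(n^{-1/3})$.

On any array, $\mathrm{BP}_R(i)\le p_i(\mathrm{tpr}/\mathrm{fpr})^2$ and the exact posterior has mean $p_i$. The exceptional arrays therefore contribute $O(p_in^{-1/3})$. Theorem 1 covers the others.

(ii) The two designs have the same $H(T\mid S)/m$, so we compare $H(T)/m$. Apply the chain rule in a uniformly random order:
$$H(T)=\sum_a\int_0^1\mathbb E\,H_2\big(\pi_1(u_a^s)\big)\,ds .$$
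Here $H_2$ is the binary entropy, each pool other than $a$ is retained independently with probability $s$, and $u_a^s$ is the probability that $a$ is clean given the retained results.

Fix the retained pools and number the members of $a$ as $1,\dots,\ell$. Then $u_a^s=\prod_j(1-h_j)$, where $h_j$ is the posterior of $j$ given the retained results and $S_1=\dots=S_{j-1}=0$. Let $\hat h_j$ be $\mathrm{BP}_R(j)$ in the retained design, and put $\hat u=\prod_j(1-\hat h_j)$. Telescoping and Bayes' rule give
$$\mathbb E|u_a^s-\hat u|\le\sum_j\mathbb E\Big[|h_j-\hat h_j|\prod_{k<j}(1-h_k)\Big]=\sum_j(1-p)^{j-1}\,\mathbb E\big[|h_j-\hat h_j|\ \big|\ S_1=\dots=S_{j-1}=0\big].$$
The conditioning amounts to deleting patients $1,\dots,j-1$. By the girth assumption, this leaves $\hat h_j$ unchanged. Theorem 1 then bounds the sum by $\sum_j(1-p)^{j-1}Cp\,\alpha^R\le C\alpha^R$.

The law of $\hat u$ is the same for every pool of either design. The claim follows because $H_2$ is Lipschitz on $[\mathrm{fpr},\mathrm{tpr}]$. ∎

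### B.3 Theorem 3

Put $\lambda:=\delta/\mathrm{fnr}=\mathrm{tnr}/\mathrm{fnr}-1$.

**Below the Threshold.** With $\nu=\ln(1/u)$, we have $c_0=\lambda\nu/(e^\nu+\lambda)$. If $\lambda<e^2$, then $\lambda(\nu-1)<e^\nu$ for all $\nu\ge0$, so $c_0<1$. Also $c_0\to0$ as $\nu\to\infty$. Together with (1), this gives $\zeta:=\sup_{t,u}c_t(u)<1$. Put $K=\zeta/(1-\zeta)$.

Our family of posteriors is closed under conditioning. Setting $S_j=0$ deletes patient $j$, and setting $S_j=1$ deletes $j$ together with its pools. Write $M(\mu)$ for the vector of marginals of a posterior $\mu$.

*Claim: deleting one pool changes $M$ by at most $K$ in $\ell_1$ norm.*

We use induction on the number of pools. Let $\mu_a$ and $\mu$ be the posteriors with and without pool $a$, and let $u=\mu(a\text{ clean})$. Bayes' rule gives
$$M(\mu_a)-M(\mu)=\pm\frac{\delta u}{\pi_{t_a}(u)}\big(M(\mu\mid a\text{ clean})-M(\mu)\big).$$
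Number the members of $a$. Let $\mu^j$ be $\mu$ conditioned on the first $j$ of them being healthy, and let $h_j=\mu^{j-1}(S_j=1)$. Then
$$M(\mu^{j-1})-M(\mu^j)=h_j\big(M(\mu^{j-1}\mid S_j=1)-M(\mu^{j-1}\mid S_j=0)\big).$$
Apart from coordinate $j$, the two posteriors on the right differ by the deletion of at most one pool. By induction, the norm of the right side is at most $h_j(1+K)$. Since $\sum_jh_j\le\ln(1/u)$, the total change is at most $\zeta(1+K)=K$. This proves the claim.

Define the influences $\Psi(i,j)=\mu(S_j=1\mid S_i=1)-\mu(S_j=1\mid S_i=0)$. By the claim, $\sum_{j\ne i}|\Psi(i,j)|\le2K$ under every conditioning.

All conditional odds of $S_j$ lie between $(\mathrm{fnr}/\mathrm{tnr})^2$ and $(\mathrm{tpr}/\mathrm{fpr})^2$ times its prior odds. Hence $|\Psi(i,j)|\le\xi$ for a constant $\xi<1$ depending only on the kit.

We use [3, Theorem 1.3]: if the absolute row sums of $\Psi$ are at most $e_k$ under every conditioning that leaves $k+1$ coordinates free, then the Gibbs sampler has spectral gap at least $\frac1n\prod_{k=1}^{n-1}(1-e_k/k)$. Taking $e_k=\min(2K,\xi k)$ gives a gap of $n^{-O(1)}$. The chain has nonnegative spectrum, and $\ln(1/\min_s\mu(s))$ is polynomial in the input size. This proves (i).

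**Above the Threshold.** For a graph $(V,E)$, a constant $\gamma>1$ and fields $\lambda_a\in(0,\lambda]$, let
$$\mathcal Z=\sum_{U\subseteq V}\gamma^{\,\#\{\text{edges disjoint from }U\}}\prod_{a\in U}\lambda_a .$$
Approximating $\mathcal Z$ is #BIS-hard when
$$\lambda>\gamma^{(\lfloor\Delta\rfloor+2)/2},\qquad\text{where }\Delta=\frac{\sqrt\gamma+1}{\sqrt\gamma-1}.$$
This is the case $\beta=1$ of the theorem of [12], as stated in [10, Section 1]. The threshold tends to $e^2$ as $\gamma\downarrow1$. So for $\lambda>e^2$ we can fix a rational $\gamma>1$ for which the problem is hard.

Make each vertex a pool and each edge a patient with prior $1-1/\gamma$. If $\lambda_a<\lambda$, give pool $a$ a private patient with prior $1-\lambda_a/\lambda$. Expanding the product gives
$$\Pr[T=\mathbf 0]=\mathbb E\prod_a\big(\mathrm{fnr}+\delta\,\mathbf 1_{a\text{ clean}}\big)=\mathrm{fnr}^{|V|}\,\gamma^{-|E|}\,\mathcal Z .$$
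On the other hand,
$$\Pr[T=\mathbf 0]=\prod_a\big(\mathrm{fnr}+\delta\Pr[a\text{ clean}\mid T_1=\dots=T_{a-1}=0]\big).$$
Every factor is at least $\mathrm{fnr}$. Polynomially many posterior samples therefore estimate each factor to relative error $\varepsilon/(2|V|)$ with high probability. This yields an approximation scheme for $\mathcal Z$. ∎

### B.4 Theorem 4

Let $k$ be a large integer, and set
$$p=k^{-7},\qquad d=k^5,\qquad \mathrm{fpr}=\mathrm{fnr}=k^{-4}.$$
The root $i$ lies in three pools. Each pool of level at most $R$ contains its parent patient and $d$ children. Each patient of level $1,\dots,R-1$ has two such pools below it. Each patient of level $R$ has two individual tests below it.

As before, $h$ denotes a child's posterior given the observations below it, and $u=\prod(1-h)$ is taken over the children of a pool.

**The Exact Posterior.** For a pool, consider the laws of the results at and below it when its parent is infected and when its parent is healthy. Their Bhattacharyya coefficient is
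$$X=\mathbb E\sum_t\sqrt{W_1(t)\pi_t(u)}\le\sqrt{\mathrm{fnr}}+\sqrt{\mathrm{fpr}}+\sum_{\text{children}}\mathbb E\sqrt h,$$
where we used $\pi_1(u)\le\mathrm{fpr}+\sum h$. In particular, $X\le2k^{-2}$ for an individual test.

Suppose the two pools below a child each have coefficient $X'$. Bound $h$ by $1$ when the child is infected, and by its odds otherwise. This gives $\mathbb E\sqrt h\le p+\sqrt p\,X'^2$, and hence
$$X\le3k^{-2}+k^{3/2}X'^2 .$$
For $k\ge256$, induction gives $X\le4k^{-2}$ at every level. Since $1/(1+w)\le w^{-1/2}$ for any odds $w$,
$$\mathbb E\big[1-\Pr[S_i=1\mid T]\ \big|\ S_i=1\big]\le p^{-1/2}(4k^{-2})^3=64\,k^{-5/2}.$$

**Message Passing.** Now discard the individual tests, so that the root's posterior is $\mathrm{BP}_R(i)$. For a pool, let $L$ be the mean of its likelihood-ratio message when its parent is infected:
$$L=\mathbb E\sum_t\frac{W_1(t)^2}{\pi_t(u)}\le1+\mathbb E\frac1{\pi_1(u)} .$$
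We show by induction that $L\le8k^2$ at every level. Each child has $\mathbb Eh=p$. By the induction hypothesis, it also has
$$\mathbb Eh^2=p\,\mathbb E[h\mid\text{infected}]\le2p^2(8k^2)^2 .$$
At level $R$ this holds trivially, because $h=p$.

A sum of independent nonnegative variables $h$ falls at least $x$ below its mean with probability at most $\exp\big(-x^2/(2\sum\mathbb Eh^2)\big)$ [13]. Here the mean is $dp=k^{-2}$, so
$$\Pr\Big[\sum h\le\tfrac12k^{-2}\Big]\le e^{-k/1024}.$$
Outside this event, $\pi_1(u)\ge\delta(1-e^{-k^{-2}/2})\ge k^{-2}/4$. In all cases, $\pi_1(u)\ge k^{-4}$. Therefore
$$L\le1+4k^2+k^4e^{-k/1024}\le8k^2$$
for large $k$, which completes the induction. At the root,
$$\mathbb E\big[\mathrm{BP}_R(i)\mid S_i=1\big]\le\frac p{1-p}\,(8k^2)^3\le\frac{1024}{k}.$$
Both estimates at the root are uniform in $R$, and both are below $\varepsilon$ once $k$ is large enough. ∎
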